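# Asymptotically efficient allocation rules for the multiarmed bandit problem with many arms and many plays

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A player samples $m$ of $N$ reward processes at every stage. The processes are i.i.d. or Markovian, with laws from a log-concave one-parameter family. Anantharam, Varaiya and Walrand found the leading term of the least possible regret at time $t$ when $N$ and $m$ are held fixed. We find it when $N$ and $m$ vary with $t$ in any manner such that $mt/N\to\infty$ and $m/N$ stays away from 1. The parameters are assumed bounded, with a fixed gap below the $m$ best arms. The answer is explicit. It reduces to the classical one for a fixed system, but in general it depends on all of the $m$ best arms, and not only on the weakest. We construct a rule that attains it at every such configuration without knowing the horizon. The matching lower bound holds for most small perturbations of any configuration. When $t\le N$ it holds without perturbation, even for a player who knows the parameters up to relabelling.

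## 1. Introduction

There are $N$ arms with unknown real parameters $C=(\vartheta_1,\dots,\vartheta_N)$, and $m<N$ of them must be played at each stage. The mean reward $\mu(\vartheta)$ increases with $\vartheta$. For the purpose of analysis, number the arms so that $\vartheta_1\ge\dots\ge\vartheta_N$. Extending Lai and Robbins [5], Anantharam, Varaiya and Walrand [1, 2] proved that the least regret of a uniformly good rule is asymptotic to

$$c(C)\log t,\qquad c(C)=\sum_{j:\,\vartheta_j<\vartheta_m}\frac{\mu(\vartheta_m)-\mu(\vartheta_j)}{I(\vartheta_j,\vartheta_m)},\tag{1.1}$$

where $I$ is the Kullback-Leibler number. Here $t\to\infty$ with the system fixed.

We give a version of this theorem that is uniform in the size of the system. The quantity required to be large is

$$L=\log(mt/N),$$

the logarithm of the average number of plays per arm. List the $m$ best parameters from the weakest up, $\lambda_k=\vartheta_{m+1-k}$, and write $\nu_k=\mu(\lambda_k)$ and $\mu_j=\mu(\vartheta_j)$. For $j>m$ and $s>0$ put

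$$x_j(s)=\max_{1\le k\le m}\frac{\log^+(ks/N)}{I(\vartheta_j,\lambda_k)}.\tag{1.2}$$

The quantity that replaces (1.1) is

$$\Gamma_t(C)=\sum_{j>m}\Big[(\nu_1-\mu_j)\,x_j(t)+\sum_{k=1}^{m-1}(\nu_{k+1}-\nu_k)\,x_j\big(t\wedge \tfrac Nk\big)\Big].\tag{1.3}$$

Two effects appear that (1.1) does not show. A poor arm must be distinguished from every group of good arms, with a confidence that grows with the size of the group. Also, early experiments must be run in parallel, so they displace arms better than the $m$th.

Later work on multiple plays includes Thompson sampling [4], budgeted plays [7], and finite-time bounds for exponential families of Markov chains [9]. Ramdas [10] characterizes the reward models in which the single-play bound can be attained. In all of these papers, optimality of the constant refers to a fixed system. For single plays, dividing the horizon by $N$ in the confidence level goes back to Audibert and Bubeck [3], and Lattimore [6] has refined bounds that are near-optimal in finite time up to constant factors. A cost logarithmic in the number of good arms is known in pure identification, from Malloy and Nowak [8] and Simchowitz, Jamieson and Recht [12]. We know of no earlier determination of the regret constant when $N$ and $m$ grow like powers of $t$.

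The mixture statistic of §4 and the cyclic examination of arms in §5 are taken from [1]. The lower bounds are in §3 and §6, and special cases are worked out in §7. The uniform results do not cover vanishing gaps or the isolated parameter values of [1], and they do not identify the leading term when $N-m=o(N)$.

## 2. Setup

The arms are independent, and an arm advances only when it is played. We treat two cases together.

In the *i.i.d. case* the rewards are integrable and have positive densities $f(y,\vartheta)$, $\vartheta\in\mathbb R$, with respect to a common measure. The function $\log f(y,\cdot)$ is concave. Put $f_a(\vartheta)=\prod_{b\le a}f(Y_b,\vartheta)$.

In the *Markovian case* the rewards form a finite irreducible chain with transition probabilities $P(y,y',\vartheta)$. The set of possible transitions does not depend on $\vartheta$, and on that set $\log P(y,y',\cdot)$ is concave. The initial probabilities are positive and continuous in $\vartheta$. Put $f_a(\vartheta)=\prod_{b<a}P(Y_b,Y_{b+1},\vartheta)$.

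Let $\Lambda_a(\vartheta,\lambda)=\log[f_a(\vartheta)/f_a(\lambda)]$. Let $\mu(\vartheta)$ be the stationary mean reward, and $I(\vartheta,\lambda)$ the stationary mean under $\vartheta$ of one term of $\Lambda_a$. We assume that

$$\mu\text{ is continuous and strictly increasing, and } I\text{ is finite and jointly continuous.}\tag{2.1}$$

Then $I(\vartheta,\cdot)$ is convex and vanishes only at $\vartheta$, so it increases to the right of $\vartheta$. Compared with [1, 2], we have added positivity and continuity assumptions for the sake of uniformity. We do not need second moments.

The *loss* at a stage is $\sum_{i\le m}\mu_i$ minus the sum of the means of the arms played. The *regret* $R_t(C)$ is the expected total loss in $t$ stages. In the i.i.d. case this is the regret of [1]. In the Markovian case it differs from that of [2] by a bounded amount per arm. The bound is uniform on compact parameter sets, by optional stopping and the Poisson equation.

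For a compact interval $K$ and $\delta>0$, let $\mathcal C(K,\delta)$ be the class of configurations, with any $N$ and $m$, such that

$$\vartheta_j\in K\ \text{ for all } j,\qquad \vartheta_m-\vartheta_{m+1}\ge\delta .$$

Arms $1,\dots,m$ are the *best* arms and the others are the *worst* arms. Arm $m+1-k$, whose parameter is $\lambda_k$, has *rank* $k$. At every stage the number of worst arms played equals the number of best arms left out. Let $T_s(j)$ be the number of plays of arm $j$ in the stages up to $s$.

The symbols $O$ and $o$ refer to $L\to\infty$. They are uniform in $N$, $m$, $t$, in $C\in\mathcal C(K,\delta)$, and in the arm and stage concerned. They may depend on the family, on $K$ and $\delta$, and on the small auxiliary numbers fixed in a proof. The letter $\omega$ denotes a quantity that depends only on these and tends to zero with the auxiliary numbers. Its value may change from line to line.

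On $\mathcal C(K,\delta)$ the denominators in (1.2) lie between two positive constants. Hence

$$x_j(t)\asymp L,\qquad \Gamma_t(C)\asymp(N-m)L,\qquad 0\le x_j(bs)-x_j(s)=O(\log b)\quad(b\ge1).\tag{2.2}$$

In particular an error $o(NL)$ is $o(\Gamma_t(C))$ when $m/N$ stays away from 1.

A *scheme* specifies an allocation rule, possibly randomized, for each $N$, $m$ and $t$. We call it *uniformly good* if $R_t(C)=O(Ne^{\alpha L})$ on every $\mathcal C(K,\delta)$, for every $\alpha>0$. Thus the regret per arm must grow more slowly than any power of the number of plays per arm.

**Lemma 2.1 :** Given $K$ and $\varepsilon>0$ there are $A,\gamma>0$ such that, for all $\vartheta,\lambda\in K$,

$$P_\vartheta\{\Lambda_a(\vartheta,\lambda)\le a(I(\vartheta,\lambda)-\varepsilon)\}\le Ae^{-\gamma a}.$$

Moreover $P_\vartheta\{\Lambda_a(\vartheta,\lambda)> a(I(\vartheta,\lambda)+\varepsilon)\}\to0$ as $a\to\infty$, uniformly in $\vartheta,\lambda\in K$.

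**Proof :** In the i.i.d. case let $D_\beta=-\beta^{-1}\log \mathbf E_\vartheta e^{-\beta\Lambda_1}$ for $0<\beta<1$. The densities are continuous in the parameter, so by Scheffé's lemma $D_\beta$ is continuous in $(\vartheta,\lambda)$. It increases to $I$ as $\beta\downarrow0$. By Dini's theorem some $\beta$ has $D_\beta\ge I-\varepsilon/2$ on $K^2$. Markov's inequality then bounds the first probability by $e^{-a\beta\varepsilon/2}$.

Next, $\mathbf E_\vartheta\Lambda_a=aI$ and $\mathbf E_\vartheta\Lambda_a^-\le\mathbf E_\vartheta e^{-\Lambda_a}=1$. So for every $\varepsilon'>0$,

$$\mathbf E_\vartheta(\Lambda_a/a-I)^+=\mathbf E_\vartheta(I-\Lambda_a/a)^+\le\varepsilon'+I\,P_\vartheta\{\Lambda_a\le a(I-\varepsilon')\}+1/a .$$

This gives the second claim.

In the Markovian case the Poisson equation writes $\Lambda_a-aI$ as a martingale with bounded increments plus a bounded term. The bounds are uniform on $K^2$, since the fundamental matrix of an irreducible chain is continuous in the transition matrix. Azuma's inequality gives both claims. ∎

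## 3. A lower bound for the regret of a uniformly good scheme

We prove the bound for most configurations near a given one, in the manner of Rissanen's bound in universal coding [11]. For $\eta>0$ let

$$J_k=\big[\eta(\lceil\lambda_k/\eta\rceil+1),\ \eta(\lceil\lambda_k/\eta\rceil+2)\big]\subset[\lambda_k+\eta,\lambda_k+3\eta].$$

The *$\eta$-perturbation* $\tilde C$ of $C$ is the following random configuration. For each $k\ge2$, replace $\lambda_k$ by an independent uniform point of $J_k$. Leave the other parameters alone. Then present the arms to the rule in uniformly random order. We continue to refer to the arms by their numbers in $C$.

**Theorem 3.1 :** Let the scheme be uniformly good, and fix $K$, $\delta$ and $\varepsilon>0$. For every sufficiently small $\eta>0$ there is $L_0$ such that

$$P\{R_t(\tilde C)\ge\Gamma_t(\tilde C)-\varepsilon NL\}\ge1-\varepsilon$$

for all $N,m,t$ with $L\ge L_0$ and all $C\in\mathcal C(K,\delta)$.

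The proof uses two lemmas, which are needed again in §6. Put $d_j(s)=(x_j(s)-T_s(j))^+$, with $x_j$ computed from $C$.

**Lemma 3.1 :** Let $s_k=t\wedge\lfloor N/k\rfloor$ and

$$S=\sum_{j>m}\Big[(\nu_1-\mu_j)d_j(t)+\sum_{k<m}(\nu_{k+1}-\nu_k)d_j(s_k)\Big].$$

The total loss in $t$ stages is at least $\Gamma_t(C)-S-O(N)$. This remains true if the parameters of the best arms are raised.

**Proof :** Suppose $B_u$ worst arms are played at stage $u$. The means of the $B_u$ best arms left out add up to at least

$$\nu_1+\dots+\nu_{B_u}=B_u\nu_1+\sum_{k<m}(\nu_{k+1}-\nu_k)(B_u-k)^+ .$$

Furthermore

$$\sum_{u\le t}(B_u-k)^+\ge\sum_{u\le s_k}(B_u-k)\ge\sum_{j>m}T_{s_k}(j)-N .$$

Now use $T_s(j)\ge x_j(s)-d_j(s)$. By (2.2), rounding $N/k$ down changes $x_j$ by $O(1)$. ∎

**Lemma 3.2 :** Fix small $\beta>0$ and $\eta\ge0$. Let $j>m$ and $s\le t$ have $x_j(s)>0$, and let $k$ attain the maximum in (1.2). Put $\lambda^+=\lambda_k+3\eta$ and

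$$n=\Big\lfloor\frac{\log(ks/N)-3\beta L}{I(\vartheta_j,\lambda^+)+\beta}\Big\rfloor,\qquad p=\frac{N}{ks}\,e^{2\beta L}.$$

Then $n\ge x_j(s)-\omega L-1$. If $n\ge\beta L$ and $L$ is large, then $s\ge2n$, and there is an event $G$, determined by the first $n$ rewards of an arm, such that $P_{\vartheta_j}(G)=1-o(1)$ and

$$P_\lambda(E)\ge p\,P_{\vartheta_j}(E\cap G)\tag{3.1}$$

for all $\lambda\in[\vartheta_j,\lambda^+]$ and all events $E$ determined by those rewards.

**Proof :** The first claim follows from uniform continuity of $I$. If $n\ge\beta L$, then $s\ge ks/N\ge e^{3\beta L}$, while $n=O(L)$. So $s\ge 2n$ for large $L$.

Take $G=\{\Lambda_n(\vartheta_j,\lambda^+)\le n(I(\vartheta_j,\lambda^+)+\beta)\}$. Its probability tends to 1 by Lemma 2.1. On $G$, log-concavity gives

$$f_n(\lambda)\ge\min\{f_n(\vartheta_j),f_n(\lambda^+)\}\ge\frac N{ks}e^{3\beta L}f_n(\vartheta_j).$$

In the Markovian case the spare factor $e^{\beta L}$ absorbs the ratio of initial probabilities. ∎

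If $x_j(s)=0$ or $n<\beta L$, then $d_j(s)\le\omega L+1$. The same bound holds on the event $T_s(j)>n$. Consequently, once we show that

$$P\{T_s(j)\le n\}=o(1)\quad\text{whenever } n\ge\beta L,\tag{3.2}$$

it follows that

$$\mathbf ES\le\omega NL+o(NL).\tag{3.3}$$

**Proof of Theorem 3.1 :** Take $\beta=\eta$, and let $P$ include the random choice of $\tilde C$. The error terms may now depend on the scheme. We verify (3.2).

There are at most $Q$ distinct intervals among $J_1,\dots,J_k$, where $Q$ depends only on $K$ and $\eta$. One of them, say $J$, occurs at least $k/Q$ times. Let $\mathcal D$ consist of arm $j$ and the arms of ranks $i$, $2\le i\le k$, with $J_i=J$. Then $|\mathcal D|\ge k/Q$.

Define $P'$ like $P$, except that arm $j$ also receives an independent uniform parameter in $J$. Under $P'$ exactly $m$ parameters are at least $\lambda_1+\eta$, and the others are at most $\lambda_1$. The configuration therefore lies in $\mathcal C(K',\eta)$ for a fixed compact $K'$, and every arm of $\mathcal D$ is among its $m$ best. Each omission of such an arm costs at least a constant $\Delta>0$ that depends only on $K'$ and $\eta$.

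Under $P'$ the arms of $\mathcal D$ are exchangeable, because their parameters are i.i.d. and the order of presentation is random. Since the scheme is uniformly good and $s\ge2n$,

$$\frac kQ\cdot\frac{\Delta s}2\,P'\{T_s(j)\le n\}\le\mathbf E'R_t=O(Ne^{\beta L}).$$

The event $\{T_s(j)\le n\}$ depends on arm $j$ only through its first $n$ rewards. Condition on the parameters, the order of presentation, the other reward sequences and the randomization of the rule. Since $J\subset[\vartheta_j,\lambda^+]$, (3.1) gives

$$P'\{T_s(j)\le n\}\ge p\,\big(P\{T_s(j)\le n\}-o(1)\big).$$

Hence $P\{T_s(j)\le n\}\le o(1)+O(e^{-\beta L})$. This proves (3.2), and so (3.3).

It remains to compare $\Gamma_t(\tilde C)$ with $\Gamma_t(C)$. Put $t_0=t$ and $t_k=t\wedge(N/k)$. Since $x_j(t_m)=0$, summation by parts gives

$$\Gamma_t(C)=\sum_{j>m}\sum_{k=1}^m(\nu_k-\mu_j)\,[x_j(t_{k-1})-x_j(t_k)].\tag{3.4}$$

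The perturbation raises each ordered parameter $\lambda_k$ by at most $3\eta$. With the $x_j$ held fixed, (3.4) shows that this adds at most $\omega NL$. The $x_j$ can only decrease, and by (1.3) that does not increase $\Gamma_t$. So $\Gamma_t(\tilde C)\le\Gamma_t(C)+\omega NL$.

Lemma 3.1 and (3.3) now give $\mathbf E(\Gamma_t(\tilde C)-R_t(\tilde C))^+\le\omega NL+o(NL)$. Markov's inequality completes the proof. ∎

## 4. Construction of confidence bounds

In view of Theorem 3.1, we call a scheme *uniformly efficient* if

$$R_t(C)\le\Gamma_t(C)+o(NL)\quad\text{on every }\mathcal C(K,\delta).$$

By (2.2) such a scheme is uniformly good. To build one we need three statistics of the first $a$ rewards of an arm. Let

$$W_a(\lambda)=\int_0^\infty\frac{f_a(\lambda-u)}{f_a(\lambda)}e^{-u}du,\qquad W^*_a(\lambda)=\int_0^\infty\frac{f_a(\lambda+u)}{f_a(\lambda)}e^{-u}du .$$

By log-concavity $W_a$ is nondecreasing and $W_a^*$ is nonincreasing. Define upper and lower confidence bounds

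$$U_a(z)=\inf\{\lambda: W_a(\lambda)\ge z\},\qquad V_a(z)=\sup\{\lambda: W^*_a(\lambda)\ge z\}.$$

The first is the statistic (4.3) of [1], and the second is its mirror image. As $z$ grows, $U_a(z)$ does not decrease and $V_a(z)$ does not increase.

The third statistic is the maximum likelihood estimate $\hat\vartheta_a\in[-\infty,\infty]$. We take it to be the infimum of the points at which the right derivative of $\log f_a$ is nonpositive.

**Theorem 4.1 :** Consider an arm with parameter $\vartheta\in K$.

(1) Each of the events $\{U_a(z)<\vartheta\text{ for some }a\}$ and $\{V_a(z)>\vartheta\text{ for some }a\}$ has probability at most $1/z$.

(2) Given $\varepsilon>0$, there are constants $A,\gamma>0$, not depending on $\vartheta\in K$, and a random integer $\tau$ with $P_\vartheta\{\tau>a\}\le Ae^{-\gamma a}$, such that for all $a\ge\tau$

$$|\hat\vartheta_a-\vartheta|\le\varepsilon,\tag{4.1}$$

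$$V_a(e^{\gamma a})\ge\vartheta-\varepsilon,\tag{4.2}$$

$$U_a(z)<\lambda\quad\text{if }\lambda\in K,\ \ \lambda\ge\vartheta+\varepsilon,\ \ \log z\le a(I(\vartheta,\lambda)-\varepsilon).\tag{4.3}$$

**Proof :** Under $\vartheta$, both $W_a(\vartheta)$ and $W^*_a(\vartheta)$ are nonnegative martingales of mean 1. Part (1) follows from monotonicity in $\lambda$ and the maximal inequality.

For (2), let $\iota>0$ be the minimum of $I$ over pairs of points that lie within $\varepsilon$ of $K$ and are at least $\varepsilon/2$ apart. Choose a finite grid in $K$ with the following property. Whenever $\vartheta,\lambda\in K$ and $\lambda\ge\vartheta+\varepsilon$, some grid point $\lambda'\in[\vartheta+\varepsilon/2,\lambda)$ has $I(\vartheta,\lambda')\ge I(\vartheta,\lambda)-\varepsilon/3$.

Put $\varepsilon'=\min(\varepsilon/3,\iota/2)$. By Lemma 2.1 there is a random integer $\tau$, with a uniformly exponential tail, such that

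$$\Lambda_a(\vartheta,\lambda')\ge a(I(\vartheta,\lambda')-\varepsilon')\qquad(a\ge\tau)$$

for all grid points $\lambda'$ and for $\lambda'=\vartheta\pm\varepsilon$. In particular $f_a(\vartheta)>f_a(\vartheta\pm\varepsilon)$, which gives (4.1).

For $\lambda'>\vartheta$, concavity of $\log f_a$ on $[\vartheta,\lambda']$ gives

$$W_a(\lambda')\ge(\lambda'-\vartheta)e^{-(\lambda'-\vartheta)}\int_0^1e^{v\Lambda_a(\vartheta,\lambda')}dv .$$

For the grid point chosen above and $a\ge\tau$, the right side is at least a constant times $a^{-1}\exp[a(I(\vartheta,\lambda)-2\varepsilon/3)]$. This gives (4.3) once $a$ exceeds a fixed constant.

In the same way $W^*_a(\vartheta-\varepsilon)$ is at least a constant times $a^{-1}e^{a\iota/2}$. This gives (4.2) for $\gamma<\iota/2$ and $a$ beyond a fixed constant. Increase $\tau$ to exceed both constants. ∎

## 5. A uniformly efficient allocation rule

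Put

$$\ell_s=\log(e+ms/N),\qquad q_s=\min\{m,\lceil N\ell_s^3/s\rceil\},\qquad r_s=N\ell_s^6/s .$$

At stage $s$ the statistics of each arm are computed from all the rewards it has given so far. The rule is as follows.

1. Compute $V(2s^2)$ for every arm. Let $\hat\lambda_1\le\dots\le\hat\lambda_m$ be the $m$ largest values.

2. *Examine* the next $q_s$ arms in a fixed cyclic order, continuing from where the previous stage stopped. An examined arm that has given $a$ rewards is *tested* if $a<\sqrt{\ell_s}$, or if $a<\ell_s^2$ and
$$U_a(ks\ell_s^3/N)\ge\hat\lambda_k\quad\text{for some integer } k\text{ with } r_s\le k\le m.\tag{5.1}$$

3. Play the tested arms. Fill the remaining places with those of the other arms that have the largest estimates $\hat\vartheta$, breaking ties by label. These are the *leaders*.

The rule uses none of $t$, $K$ and $\delta$.

**Heuristics :** At stage $s$ we can afford to overlook about $N/s$ best arms on average. Condition (5.1) spreads this allowance over the ranks, so that the arm of rank $k$ is overlooked with probability about $N/(ks)$. The batch size $q_s$ is, up to powers of $\ell_s$, the least that lets the tests keep up with the schedule.

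**Theorem 5.1 :** The rule is uniformly efficient. That is, given $K$, $\delta$ and $\varepsilon_0>0$, there is $L_0$ such that

$$R_t(C)\le\Gamma_t(C)+\varepsilon_0NL$$

for all $N,m,t$ with $L\ge L_0$ and all $C\in\mathcal C(K,\delta)$.

**Proof :** Fix a small $\varepsilon<\delta/2$, and let $\tau_j$ be the random integer that Theorem 4.1 assigns to arm $j$. Call arm $j$ *settled* at stage $s$ if $T_{s-1}(j)\ge\tau_j$. Let $F_s$ be the number of unsettled best arms and $G_s$ the number of unsettled arms played at stage $s$. Put $H_s=F_s+G_s$.

We state three steps, derive the theorem from them, and then prove them.

**Step A :** $\sum_{s\ge1}\mathbf EH_s=O(N)$.

**Step B :** At stage $s$,

(i) at most $H_s$ worst arms are leaders;

(ii) at most $H_s$ arms with parameter above $\lambda_{q_s}+2\varepsilon$ are left out.

**Step C :** There are random variables $\xi_j\ge0$ with $\sum_{j>m}\mathbf E\xi_j=O(N)$ such that

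$$T_s(j)\le x_j(s)+\omega L+O(\sqrt L)+\xi_j\qquad(j>m,\ s\le t).$$

By Step B(ii), the loss at stage $s$ is at most

$$\sum_{j>m\text{ played}}(\nu_{q_s}-\mu_j+\omega)+O(H_s).$$

Write $\nu_{q_s}=\nu_1+\sum_{k<q_s}(\nu_{k+1}-\nu_k)$. If $s\le t$ and $q_s>k$, then $s<N\ell_t^3/k$. Summing over the stages and using Step A, we get

$$R_t(C)\le\sum_{j>m}\Big[(\nu_1-\mu_j+\omega)\,\mathbf ET_t(j)+\sum_{k<m}(\nu_{k+1}-\nu_k)\,\mathbf ET_{t\wedge(N\ell_t^3/k)}(j)\Big]+O(N).$$

For large $L$ we have $\ell_t\le L+1$, so by (2.2) the factor $\ell_t^3$ changes $x_j$ by $O(\log L)$. Step C therefore gives

$$R_t(C)\le\Gamma_t(C)+\omega NL+O(N\sqrt L).$$

Choose first $\varepsilon$ small and then $L$ large to obtain the theorem.

In proving the steps, we call a stage *early* if $ms/N$ is below a sufficiently large constant, and *late* otherwise. There are $O(N/m)$ early stages, and they contain $O(N)$ plays. At a late stage both $\ell_s$ and $s$ are large.

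**Proof of Step A :** Since $\sum_sG_s\le\sum_j\tau_j$, we have $\sum_s\mathbf EG_s=O(N)$. The early stages contribute $O(N)$ to $\sum_sF_s$.

Let $s$ be late and write $\ell=\ell_s$. For $s/2\le u<s$ we have

$$\ell/2\le\ell_u\le\ell,\qquad r_u\le2r_s,\qquad q_u\ge N\ell_u^3/u\ge N\ell^3/(8s).$$

So every arm is examined more than $\ell^2$ times during these stages. In particular every arm has $T_{s-1}\ge\sqrt{\ell/2}$, for otherwise it would have been tested at each examination.

Let $w$ be the number of arms $j$ for which $V_a(s^2/2)>\vartheta_j$ for some $a$. By Theorem 4.1(1), $\mathbf Ew\le2N/s^2$. A best arm of rank $k$ that is unsettled at stage $s$ falls under one of four cases.

(a) It has $T_{s-1}\ge\ell^2/4$. Then its $\tau$ exceeds $\ell^2/4$. The expected number of such arms is at most $Ame^{-\gamma\ell^2/4}$, and $m\le(N/s)e^{\ell}$.

(b) It has $k<4r_s$. Its $\tau$ exceeds $\sqrt{\ell/2}$, so the expected number of such arms is at most $4r_sAe^{-\gamma\sqrt{\ell/2}}$.

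(c) It has $k<2w$. The expected number of such arms is at most $4N/s^2$.

(d) None of these holds. Then at some stage $u\in[s/2,s)$ the arm was examined and not tested, although it had given fewer than $\ell_u^2$ rewards. So the inequality in (5.1) failed at the index $k'=\lceil k/2\rceil\ge r_u$. At that stage at most $m-k+w\le m-k'$ arms had a lower confidence bound above $\lambda_k$. Hence $\hat\lambda_{k'}\le\lambda_k$, and

$$U_a\big(ks\ell^3/(32N)\big)<\lambda_k\quad\text{for some }a .$$

By Theorem 4.1(1) this has probability at most $32N/(ks\ell^3)$. The ranks concerned satisfy $N/s\le k\le m$, so the sum of $1/k$ over them is at most $2\ell$.

Adding the four contributions gives

$$\mathbf EF_s=O\Big(\frac N{s\ell_s^2}+\frac N{s^2}\Big).$$

The stages in $[2^iN/m,2^{i+1}N/m)$ contribute $O((1+i)^{-2})$ to $\sum_s1/(s\ell_s^2)$. Step A follows. ∎

**Proof of Step B :** An arm that is left out has an estimate no larger than that of any leader.

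(i) If no settled worst arm is a leader, the count is at most $G_s$. Otherwise, by (4.1) and $2\varepsilon<\delta$, every best arm left out is unsettled. Then at most $F_s$ worst arms are played.

(ii) If all the arms in question are unsettled, there are at most $F_s$ of them. Otherwise, by (4.1), every settled leader has parameter above $\lambda_{q_s}$. There are at least $m-q_s-G_s$ settled leaders, and at most $m-q_s$ arms have parameter above $\lambda_{q_s}$. So at most $G_s$ of those arms are left out. ∎

**Proof of Step C :** No arm is tested more than $\ell_s^2+1$ times up to stage $s$. With Steps A and B(i) this gives the crude bound

$$\sum_{j>m}\mathbf ET_s(j)=O(N\ell_s^2).\tag{5.2}$$

The left side is also the expected number of omissions of best arms up to stage $s$.

Divide the late stages into blocks $[b_i,2b_i)$, where $b_i=2^iN/m$. Note that $\ell_{b_i}\asymp i$. Call a best arm *slow* for block $i$ if it has fewer than $b_i/2$ plays before the block, or if its $\tau$ exceeds $b_i/2$. An arm of the first kind has been omitted at least $b_i/4$ times. By (5.2), the number $v_i$ of slow arms satisfies

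$$\mathbf Ev_i\le O(Ni^2/b_i)+Ame^{-\gamma b_i/2}=O(Ni^2/b_i).$$

Call the block *exceptional* if $v_i>r_{b_i}/4$. By Markov's inequality this has probability $O(i^{-4})$. A block contains $O(Ni^2)$ tests, so the expected number of tests in all exceptional blocks is $O(N)$.

Let $u$ be a stage in a block that is not exceptional. A best arm that is not slow has given $a\ge b_i/2\ge\tau$ rewards, and $2u^2\le e^{\gamma a}$ because the block is late. By (4.2), its lower confidence bound is at least its parameter minus $\varepsilon$.

If $r_u\le k\le m$, then $k\ge r_{b_i}/2\ge2v_i$. With $k'=\lceil k/2\rceil$, at least $m+1-k'-v_i\ge m+1-k$ arms of rank $k'$ or higher are not slow. Therefore

$$\hat\lambda_k\ge\lambda_{k'}-\varepsilon .$$

Suppose that a settled worst arm $j$, having given $a$ rewards, satisfies (5.1) at such a stage $u\le s$. By (4.3), applied with $\lambda=\lambda_{k'}-\varepsilon$,

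$$a\le\max_{1\le k'\le m}\frac{\log^+(2k's\ell_t^3/N)}{I(\vartheta_j,\lambda_{k'}-\varepsilon)-\varepsilon}\le x_j(s)+\omega L+O(\log L).\tag{5.3}$$

Here $\varepsilon$ is taken small enough that the denominators are bounded below by a positive constant.

Let $\xi_j$ count the plays of arm $j$ that occur at early stages, or while it is unsettled, or as a leader, or as tests in exceptional blocks. We have shown that $\sum_{j>m}\mathbf E\xi_j=O(N)$. At any other play of arm $j$ up to stage $s$, the number $a$ of its earlier plays is less than $\sqrt{\ell_t}$ or satisfies (5.3). Different plays have different values of $a$. This proves Step C and Theorem 5.1. ∎

For a fixed system the same rule needs no gap.

**Theorem 5.2 :** For fixed $N$ and $m$ and every $C\in\mathbb R^N$, ties included, the rule satisfies $\limsup_{t\to\infty} R_t(C)/\log t\le c(C)$.

**Proof :** Let $K$ contain the parameters, and let $2\varepsilon$ be smaller than every nonzero difference between them. Call arm $j$ *inferior* if $\vartheta_j<\lambda_1$. Steps A and B(ii) did not use the gap, and $q_s=1$ for large $s$.

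When $q_s=1$ and $H_s=0$, every arm with parameter above $\lambda_1$ is played, and by (4.1) no inferior arm is a leader. So, up to $O(1)$, the regret is the sum over inferior $j$ of $\nu_1-\mu_j$ times the expected number of tests of $j$. In particular the inferior arms receive $O(\log^2s)$ expected plays in $s$ stages.

Suppose fewer than $m$ of the other arms have at least $s/(2N)$ plays by stage $s$. Then each stage includes an inferior arm or an arm with fewer than $s/(2N)$ plays in all, so the inferior arms have at least $s/2$ plays. This has probability $O(s^{-1}\log^2s)$.

By (4.2), outside an event of that order of probability, $\hat\lambda_1\ge\lambda_1-\varepsilon$ throughout $(s,2s]$. Summing over $s=2^i$, the exceptions account for $O(1)$ expected tests. By (4.3), the expected number of remaining tests of an inferior arm $j$ is at most $(1+o(1))\log t/[I(\vartheta_j,\lambda_1-\varepsilon)-\varepsilon]$. Let $\varepsilon\to0$. ∎

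## 6. Short horizons : A lower bound for every rule

When $t\le N$, neither perturbation nor uniform goodness is needed. The device of letting a good arm imitate a poor one for its first plays, under a random labelling, is akin to the simulator argument of [12].

**Theorem 6.1 :** Let $t\le N$ and $C\in\mathcal C(K,\delta)$. Take any rule, which may be designed with knowledge of $t$ and $C$. Let $\bar R_t(C)$ be its regret when the arms are presented in a uniformly random unknown order. Then

$$\bar R_t(C)\ge\Gamma_t(C)-o(NL),$$

uniformly over all rules.

**Proof :** We may assume $\bar R_t(C)\le\Gamma_t(C)=O(NL)$. Apply Lemma 3.2 with $\eta=0$. By Lemma 3.1 it suffices to prove (3.2) for each small $\beta$.

Let $P^\circ$ be the law of $n$ rewards under $\vartheta_j$, conditioned on $G$. By (3.1), for large $L$, the law of the first $n$ rewards of any arm of rank at most $k$ is at least $(p/2)P^\circ$. We can therefore *mark* these $k$ arms independently, each with probability $p/2$, in such a way that the first $n$ rewards of a marked arm have law $P^\circ$. The number $D$ of marked best arms is binomial, with mean

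$$\frac{kp}2=\frac N{2s}e^{2\beta L}\longrightarrow\infty .$$

Mark arm $j$ if its rewards lie in $G$. This has probability $1-o(1)$.

Let $Z$ be the number of best arms with $T_s\le n$. Each of them is omitted at least $s/2$ times, so $\mathbf EZ=O(NL/s)=o(kp)$. Thus $(Z+1)/(D+1)\to0$ in probability.

Generate the rewards of a marked arm after the $n$th from its first $n$ rewards, its parameter, and an independent sequence of uniform variables. Call the arm's identity, parameter and uniform sequence its *token*. Suppose $j$ is marked, and condition on the following:

- the set of marked arms, their tokens, and the set of positions they occupy;
- the first $n$ rewards at each of those positions;
- the positions and rewards of the unmarked arms, and the randomization of the rule.

The $D+1$ initial segments are i.i.d., so the assignment of tokens to the marked positions is still a uniformly random bijection.

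List the marked positions in the order in which they receive their $(n+1)$st play during the first $s$ stages, breaking ties by label. Append the remaining marked positions in order of label. Each position in the list is determined by the tokens at the earlier positions. The tokens therefore appear in uniformly random order, and the number $X$ of tokens after that of arm $j$ is uniform on $\{0,\dots,D\}$.

If $T_s(j)\le n$, then all the arms listed after $j$ also have $T_s\le n$, so $X\le Z$. Since $(Z+1)/(D+1)\to0$ in probability, this event has probability $o(1)$. That is (3.2). ∎

Together with Theorem 5.1, this shows that for $t\le N$ knowledge of the parameters up to relabelling saves only $o(NL)$.

## 7. Special cases

Throughout this section $C\in\mathcal C(K,\delta)$, $L\to\infty$, and $m/N$ stays away from 1.

(a) *Few plays.* If $\log m=o(L)$, then

$$x_j(t)=\frac{\log(t/N)}{I(\vartheta_j,\lambda_1)}+O(\log m),\qquad x_j(N/k)=O(\log m).$$

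Hence $\Gamma_t(C)\sim c(C)\log(t/N)$. In particular (1.1) remains valid whenever $N=t^{o(1)}$.

(b) *Equal best arms.* If $\lambda_1=\dots=\lambda_m$, then $\Gamma_t(C)=c(C)\log(mt/N)$.

(c) *Three levels.* Let the worst arms have parameter $\vartheta$, and let $\lambda_1<\lambda_2=\dots=\lambda_m$. Let $m\sim t^a$ and $N\sim t^b$ with $0<a<b<1$, and write $I_k=I(\vartheta,\lambda_k)$. Then

$$\frac{\Gamma_t(C)}{N\log t}\longrightarrow(\nu_1-\mu(\vartheta))\max\Big\{\frac{1-b}{I_1},\frac{1-b+a}{I_2}\Big\}+(\nu_2-\nu_1)\frac a{I_2}.$$

For normal rewards of unit variance with $\vartheta=0$, $\lambda_1=1$, $\lambda_2=3/2$, $a=1/2$ and $b=3/4$, the limit is $8/9$. Formula (1.1) would give $2$, and the formulas in (a) and (b) would give $1/2$ and $3/2$.
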